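# Continuous opinions and discrete actions in social networks: exact criteria and a complexity threshold for the diffusion of actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the model of continuous opinions and discrete actions of Chowdhury, Morărescu, Martin and Srikant. An observer knows the graph on $n$ agents and the initial actions, and knows that the hidden initial opinions lie in $[\epsilon,1-\epsilon]\cap(0,1)$. We ask which agents are certain to keep a given action, and which are certain to adopt it. For $\epsilon\le n^{-61n}$, including $\epsilon=0$, we give necessary and sufficient conditions that hold on general directed graphs and can be checked in linear time. This range is optimal up to the constant in the exponent. On undirected graphs of bounded degree, both questions are PSPACE-hard for every fixed rational $\epsilon\in(0,1/2)$. They remain so for efficiently computable powers of two between $n^{-cn}$ and $1/16$, where $c>0$ is a constant. For these values of $\epsilon$, some such graphs have exponential diffusion times and others have exponential periods, on sets of initial opinions of positive measure.

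**Index Terms.** Opinion dynamics, quantized communication, cascades, computational complexity.

## I. Introduction

Members of a social network usually see what their neighbors do, and seldom what they think. Multi-agent models of this situation lie between the discrete models, such as the majority rule, and the averaging models with real states. Martins [1] introduced them under the name of continuous opinions and discrete actions (CODA). Continuous-time versions are analyzed in [2].

Chowdhury, Morărescu, Martin and Srikant [3] proposed a discrete-time CODA model in which extreme opinions move slowly. Their main results are two sufficient conditions that involve only the graph and the initial actions. First, a group sharing an action keeps it if every member has at least half of its neighbors in the group [3, Prop. 7]. Second, this action spreads through successive layers if each agent has a strict majority of its neighbors in the preceding layer [3, Prop. 10]. The first condition was extended in [4] to opinions coupled with an external state.

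The closest later work is that of Munif et al. [5], on a variant with constant gains. They characterize the groups that keep an action whatever the outsiders do. For two actions, they show that the cascade started by such a group reaches exactly the agents that adopt its action for *all initial actions of the outsiders*. Their converse gives the opposite action to every agent outside the cascade. This choice is unavailable when the initial actions are prescribed, and new stable groups may then form along the trajectory. The formation of such groups is listed in [5] as future work.

We treat the problem with prescribed initial actions. The answer depends on how extreme the hidden opinions may be, that is, on the number $\epsilon$ for which they are known to lie in $[\epsilon,1-\epsilon]$. Our contributions are the following.

- **Exact criteria.** For $\epsilon\le n^{-61n}$, Theorem 8 identifies the agents that are certain to keep an action and those that are certain to adopt it. For every $\epsilon>0$, the agents so identified adopt it within $O(n\log(n/\epsilon))$ steps. This order is attained on a directed path.
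- **A matching hardness threshold.** On undirected graphs of bounded degree, both questions are PSPACE-hard for every fixed rational $\epsilon\in(0,1/2)$, and for efficiently computable $\epsilon=2^{-m}\in[n^{-cn},1/16]$ (Theorem 14). In this range, no necessary and sufficient condition can be checked in polynomial time unless P = PSPACE.
- **Exponential transients and periods.** In the same range, some of these graphs have diffusion time $2^{\Omega(n)}$ and others have period $2^{\Omega(n)}$, on sets of initial opinions of positive measure.
- **Constant gains.** In the binary model of [5] with any fixed common rational inertia, the hardness and the exponential bounds already hold for $\epsilon=0$ (Proposition 15).

Section II states the problem and reviews related models. Section III proves the exact criteria, and Section IV proves the hardness results. Section V treats three particular topologies.

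## II. Problem formulation and preliminaries

### A. Model description

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph, directed or not, on $n\ge2$ agents. Agent $i$ observes a set $N_i$ of $n_i\ge1$ neighbors and has an opinion $p_i(k)\in(0,1)$. Its action is $q_i(k)=0$ if $p_i(k)<1/2$ and $q_i(k)=1$ if $p_i(k)>1/2$. At $p_i(k)=1/2$ any tie rule may be used, for instance that of [3]. With $r_i(k)=\frac1{n_i}\sum_{j\in N_i}q_j(k)$, the model of [3] is

$$p_i(k+1)=f_{r_i(k)}(p_i(k)),\qquad f_r(p)=p+p(1-p)(r-p).\tag{1}$$

For $S\subseteq\mathcal V$ and $0\le\epsilon<1/2$, let $\mathcal B_\epsilon(S)$ be the set of vectors in $(0,1)^n\cap[\epsilon,1-\epsilon]^n$ whose coordinates are below $1/2$ on $S$ and above $1/2$ outside $S$. Thus $S$ is the set of agents with initial action 0. A bound with $\epsilon>0$ is Assumption 1 of [3].

**Definition 1.** An agent $i$ belongs to $\mathrm{Pres}_\epsilon(S)$ if, for every $p(0)\in\mathcal B_\epsilon(S)$, one has $q_i(k)=0$ for all $k$. It belongs to $\mathrm{Diff}_\epsilon(S)$ if, for every such $p(0)$, one has $q_i(k)=0$ for all large $k$.

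Since $1-f_r(p)=f_{1-r}(1-p)$, each statement about action 0 has a mirror statement about action 1. We write $f^k$ for the $k$-th iterate of $f$. Logarithms are in base two.

### B. Related models

The cohesive sets used below, and their role in blocking cascades, go back to Morris [6]. For asynchronous majority updates, Bredereck and Elkind [7] obtain the outcome most favorable to one action by making all changes toward it first, and all changes away from it afterwards. Theorem 8 uses the same two phases. Here the order of updates cannot be chosen, so it has to be produced by the hidden opinions.

On undirected graphs, the synchronous majority rule reaches an orbit of period at most two after polynomially many steps [8], [9]. PSPACE-hardness is known for majority on directed graphs [10], for majority with block-sequential updates [11], and for conjunctive networks with firing memory [12]. From this literature we borrow the idea of simulating clocked circuits, with two wires for each bit. Our clocks follow a periodic orbit of the neuron map of Nagumo and Sato [13]. In our setting the links are symmetric and the updates are synchronous. Moreover, the initial opinions cannot be programmed, so the network must initialize the circuit itself.

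## III. Analysis of the CODA model

### A. Comparison of trajectories

**Lemma 2.** Let $p\in(0,1)$ and $r\in[0,1]$.

(a) $f_r(p)\in(0,1)$. If $p<1/2$ and $r\le1/2$, then $f_r(p)<1/2$.

(b) $f_r(p)$ increases with $r$, and $2/3\le f_r'(p)\le2$. In particular $f_r(p)\le2p$.

(c) The difference $1/f_0(p)-1/p$ lies in $(0,1]$. It is at least $2/3$ if $p\le1/2$.

*Proof.* The number $f_r(p)$ is a convex combination of $p$ and $r$, with weight $p(1-p)\in(0,1/4]$ on $r$. This gives (a) and the monotonicity in $r$. The derivative $f_r'(p)$ is affine in $r$, with $f_0'(p)=1-2p+3p^2\in[2/3,2]$ and $f_1'(p)=f_0'(1-p)$. Also $f_r(0)=0$. The difference in (c) equals $(1-p)/(1-p+p^2)$. ∎

Call a vector *generic* if no coordinate is sent to $1/2$ by a finite, possibly empty, composition of maps $f_r$ with $r\in\{j/n_i: i\in\mathcal V,\ 0\le j\le n_i\}$. These maps are injective, so only countably many coordinate values are excluded. No tie occurs along a trajectory with a generic initial vector.

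**Lemma 3.** If $p(0)\le\tilde p(0)$ coordinatewise and $\tilde p(0)$ is generic, then $p(k)\le\tilde p(k)$ and $q(k)\le\tilde q(k)$ for all $k$.

*Proof.* Assume $p(k)\le\tilde p(k)$. If $\tilde q_i(k)=0$, then $p_i(k)\le\tilde p_i(k)<1/2$, so $q_i(k)=0$. Hence $r(k)\le\tilde r(k)$, and Lemma 2(b) gives $p(k+1)\le\tilde p(k+1)$. ∎

### B. Preservation of actions

**Definition 4.** A set $A\subseteq\mathcal V$ is *cohesive* if $|N_i\cap A|\ge n_i/2$ for all $i\in A$. The *core* $\mathrm{co}(A)$ is the union of the cohesive subsets of $A$, and is itself cohesive. The *closure* $\mathrm{cl}(A)$ is obtained from $A$ by adding, as long as possible, an agent with more than half of its neighbors in the current set.

The robust polarized clusters of [3] are the cohesive sets whose members share an initial action. Part (b) of the next lemma is the preservation result of [3].

**Lemma 5.** (a) $\mathcal V\setminus\mathrm{cl}(A)=\mathrm{co}(\mathcal V\setminus A)$. In particular, the closure does not depend on the order of the additions.

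(b) If all opinions in a cohesive set are below $1/2$ at some time, they remain below $1/2$.

*Proof.* When no agent can be added, the agents left out form a cohesive set. Conversely, no member of a cohesive set disjoint from $A$ can be the first of that set to be added. This proves (a). Part (b) follows by induction from Lemma 2(a). ∎

The closure is computed in time $O(n+|\mathcal E|)$ by keeping, for each agent, the number of its neighbors already added. By (a), the same bound holds for the core.

### C. Change and diffusion of actions

**Lemma 6.** (a) If $r_i(k)\le1/2$ for all large $k$, with strict inequality infinitely often, then $p_i(k)<1/2$ for all large $k$.

(b) Suppose $1-p_i(t)\ge\eta>0$ and $r_i(k)<1/2$ for $t\le k<t'$. If $t'-t\ge\lfloor5\log(n/\eta)\rfloor$, then $p_i(t')<1/2$.

*Proof.* The inequality $r_i<1/2$ implies $r_i\le\rho:=\frac12-\frac1{2n}$. By Lemma 2(a), an opinion below $1/2$ stays there while $r_i\le1/2$.

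(a) Otherwise, from some time $t$ on, $p_i$ is nonincreasing and at least $1/2$. It then drops infinitely often by at least $p_i(t)(1-p_i(t))/(2n)$, which is impossible.

(b) Otherwise $p_i$ is decreasing and at least $1/2$ throughout $[t,t']$. While $p_i\ge3/4$, each step multiplies $1-p_i$ by
$$1+p_i(p_i-r_i)\ge19/16>2^{1/5}.$$
Since $1-p_i$ then lies in $[\eta,1/4]$, there are at most $5\log(1/\eta)$ such times.

While $1/2\le p_i<3/4$, each step multiplies $p_i-\rho$ by at most $13/16<2^{-1/4}$. Since $p_i-\rho$ then lies in $[\frac1{2n},\frac12]$, there are at most $1+4\log n\le5\log n$ such times. Thus $t'-t+1\le5\log(n/\eta)$, a contradiction. ∎

An agent may become more extreme while it waits for a cascade. The next lemma accounts for this.

**Lemma 7.** Let $0<\eta\le1/2$ and $T=n\lfloor20\log(n/\eta)\rfloor$. Suppose that $p_i(0)\le1-\eta$ for all $i\in\mathcal V$, and that $p_i(k)<1/2$ for all $i\in A$ and $k\le T$. Then $p_i(T)<1/2$ for all $i\in\mathrm{cl}(A)$.

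*Proof.* We have $1-f_r(p)\ge f_0(1-p)$. By Lemma 2(c), $1/(1-p_i)$ grows by at most one per step. Hence $1-p_i(k)\ge\eta':=(1/\eta+T)^{-1}$ for $k\le T$.

Put $\Lambda=\log(n/\eta)\ge2$. Both $n$ and $\Lambda$ are at most $2^{\Lambda-1}$, so
$$n/\eta'\le2^\Lambda+20n^2\Lambda\le2^\Lambda+\tfrac52\,2^{3\Lambda}\le2^{4\Lambda}.$$
By Lemma 6(b) and induction on $h$, the $h$-th agent added to $A$ has opinion below $1/2$ throughout $[h\lfloor20\Lambda\rfloor,T]$. At most $n$ agents are added. ∎

**Theorem 8.** Let $S\subseteq\mathcal V$.

(a) Let $0<\epsilon<1/2$ and $p(0)\in\mathcal B_\epsilon(S)$. The agents of $\mathrm{co}(S)$ always have action 0. Those of $\mathrm{cl}(\mathrm{co}(S))$ have action 0 for all $k\ge20n\log(n/\epsilon)$.

(b) If $0\le\epsilon\le n^{-61n}$, then
$$\mathrm{Pres}_\epsilon(S)=\mathrm{co}(S),\qquad \mathrm{Diff}_\epsilon(S)=\mathrm{cl}(\mathrm{co}(S)).\tag{2}$$
Moreover, on one nonempty open subset of $\mathcal B_\epsilon(S)$, every agent outside $\mathrm{co}(S)$ has action 1 at some time, and every agent outside $\mathrm{cl}(\mathrm{co}(S))$ has action 1 at all large times.

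*Proof.* The closure of a cohesive set is cohesive, so (a) follows from Lemmas 5(b) and 7. Each vector of $\mathcal B_0(S)$ lies in some $\mathcal B_\eta(S)$ with $\eta>0$. Hence the inclusions $\supseteq$ in (2) hold for all $\epsilon\ge0$.

For the converse, let $T=n\lfloor20\log(4n)\rfloor$, so that $T+2\le61n\log n$. The conditions
$$\tfrac14<p_i(0)<\tfrac12\quad(i\in S),\qquad 2^{-T-2}<1-p_i(0)<2^{-T-1}\quad(i\notin S)$$
define a nonempty open subset of $\mathcal B_\epsilon(S)$. By Lemma 2(b), $1-p_i$ at most doubles at each step. The opinions outside $S$ therefore stay above $1/2$ up to time $T$.

Apply the mirror of Lemma 7 with $\eta=1/4$. At time $T$, all opinions in
$$\mathrm{cl}(\mathcal V\setminus S)=\mathcal V\setminus\mathrm{co}(S)$$
are above $1/2$. By Lemma 5(a), the core of this set is $\mathcal V\setminus\mathrm{cl}(\mathrm{co}(S))$. By the mirror of Lemma 5(b), that core keeps action 1 from time $T$ on. ∎

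## IV. Forecasting when the initial opinions are less extreme

We now make the network carry out a computation, and make the diffusion of action 0 depend on its result.

A *Boolean network of degree $D$* is a recursion $z(t+1)=F(z(t))$ on $\{0,1\}^\nu$, with a given $z(0)$. Each $F_u$ depends on a nonempty set $I_u$ of at most $D$ nodes, and each node lies in at most $D$ of these sets.

Fix $D$ and a rational $\lambda\in(0,1)$, and put $R=3/(1-\lambda)$. For model (1) we take $\lambda=f'_{1/2}(1/2)=3/4$. In this section, "bounded" and $O(\cdot)$ refer to constants that depend only on $D$ and $\lambda$.

### A. Clocks and gates

We first simulate the Boolean network in a piecewise linear system with biases.

**Lemma 9.** There is a constant $P\ge3$ with the following property. From a Boolean network of degree $D$ one can compute, in polynomial time:

- an undirected graph of bounded degree on $O(\nu)$ *working agents*;
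- bounded rationals $\beta_i$ and $Y_i(0)$;
- sets $N_i'$, each consisting of the neighbors of $i$ with at most one omitted.

The solution of
$$Y_i(j+1)=\lambda Y_i(j)+\beta_i+\sum_{l\in N_i'}\operatorname{sgn}Y_l(j)\tag{3}$$
has the following properties.

(a) It is bounded, $|Y_i(j)|\ge R+1$ for all $i,j$, and its sign vector is eventually periodic.

(b) For each node $u$ and $b\in\{0,1\}$, there is an agent $[u,b]$ whose value is negative exactly at the times $Pt$ with $z_u(t)=b$.

(c) There is an agent $\star$ whose value is positive exactly at the multiples of $P$.

No neighbor is omitted for the agents in (b) and (c).

*Proof.* Let $\kappa=D2^D+1$, and choose $P\ge3$ with $3\kappa\lambda^{P-2}\le1/4$. Congruences are modulo $P$.

*The circuit.* Gates are arranged in layers indexed modulo $P$, and take their inputs from the preceding layer. A gate $g$ fires at time $j+1$ if and only if at least $\theta_g$ of its inputs fire at time $j$.

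Every layer except layer 1 has a gate $(u,b)$ of threshold 1 for each node $u$ and bit $b$. Layer 1 has a gate $(u,\xi)$ for each $u$ and each $\xi\in\{0,1\}^{I_u}$. Its inputs are the gates $(v,\xi_v)$ with $v\in I_u$, and its threshold is $|I_u|$. In layer 2, the inputs of $(u,b)$ are the gates $(u,\xi)$ with $F_u(\xi)=b$. In the remaining layers, including layer 0, the only input of $(u,b)$ is the preceding gate of the same name.

At time 0, exactly the gates $(u,z_u(0))$ of layer 0 fire. Then a gate of layer $\ell$ fires only at times $j\equiv\ell$. The gate $(u,b)$ of layer 0 fires at time $Pt$ if and only if $z_u(t)=b$. Counting both inputs and outputs, each gate is adjacent to at most $\kappa$ gates, and $1\le\theta_g\le\kappa$.

*Clocks.* For $\alpha>0$ put
$$\chi_j=\alpha\Big(\lambda^{j-P}-\frac{1+\lambda}{2\lambda}\Big)\ \ (1\le j\le P),\qquad \gamma=\alpha\frac{1-\lambda^2}{2\lambda},\qquad \mu=\frac\alpha2(\lambda^{1-P}-\lambda),$$
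and extend $\chi$ periodically. Then $\chi_j<0$ for $j\equiv0$ and $\chi_j>0$ otherwise, and
$$\chi_{j+1}=\lambda\chi_j-\gamma+2\mu\,\mathbf 1_{j\equiv0}.\tag{4}$$
Choose $\alpha$ so that $\mu$ is an integer and all $|\chi_j|\ge R+1$.

A *clock of phase $\phi$* is a complete bipartite graph with $\mu$ upper agents and $\mu$ lower agents. Upper agents have $Y_i(j)=\chi_{j-\phi}$ and $\beta_i=\mu-\gamma$. Lower agents have the opposite values and the opposite bias. Let $N_i'$ be the opposite side of the clock. Then (4) gives (3).

*Gate agents.* Fix integers $w\ge2(R+1)$ and $W\ge6\kappa w$ such that $W/2$ and $\lambda W/2$ are integers. Replace each gate by $w$ agents, and each wire by a complete bipartite graph. Join each agent of layer $\ell$ to

- one upper agent in each of $W/2$ new clocks of phase $\ell-1$, and
- one lower agent in each of $\lambda W/2$ new clocks of phase $\ell$.

Each of these clocks has a single outside edge. For a gate agent, $N_i'$ contains all its neighbors.

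Let $a_g(j)$ be the number of gates adjacent to $g$ that fire at time $j$. Put $Z_g(0)=\theta_g$ if $g$ fires at time 0, and $Z_g(0)=0$ otherwise. Put $Z_g(j+1)=\lambda Z_g(j)+a_g(j)$. For each agent $i$ of a gate $g$ in layer $\ell$, define
$$Y_i(j)=w(2\theta_g-1)+W\,\mathbf 1_{j\not\equiv\ell}-2wZ_g(j).\tag{5}$$
We claim that $Y_i(j)\le-w$ if $g$ fires at time $j$, and $Y_i(j)\ge w/2$ otherwise.

The sum of $a_g$ over any $P$ consecutive times is at most $\kappa$. Hence $0\le Z_g\le\kappa+\kappa/(1-\lambda^P)\le3\kappa$. This proves the claim for $j\not\equiv\ell$. For $j=\ell=0$ it follows from the choice of $Z_g(0)$.

Now let $j\ge1$ and $j\equiv\ell$. The function $a_g$ vanishes except at times congruent to $\ell\pm1$. If $j\ge P-2$, this gives
$$\lambda Z_g(j-1)=\lambda^{P-2}Z_g(j-P+2)\le1/4.$$
If $j<P-2$, then $g$ is not in layer 0, and $Z_g(j-1)=0$. In both cases $Z_g(j)-a_g(j-1)\in[0,1/4]$. Since $P\ge3$, the number $a_g(j-1)$ counts exactly the firing inputs of $g$. The claim now follows from (5).

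By the claim, both $Y_i(j+1)-\lambda Y_i(j)$ and $\sum_{l\in N_i'}\operatorname{sgn}Y_l(j)$ equal a bounded constant plus
$$-2wa_g(j)-W\,\mathbf 1_{j\equiv\ell-1}+\lambda W\,\mathbf 1_{j\equiv\ell}.$$
Taking for $\beta_i$ the difference of the two constants gives (3).

Let $[u,b]$ be one agent of the gate $(u,b)$ in layer 0. Let $\star$ be a lower agent of one further, isolated clock of phase 0. The signs are eventually periodic because $z$ is. ∎

### B. Delayed changes of action

The computation will start at a time $K$ when some agents change from 1 to 0 and others change from 0 to 1. For the first kind of change, this time is
$$K(\epsilon)=\min\{k:f_0^k(1-\epsilon)<1/2\}.$$

**Lemma 10.** If $\epsilon\in(0,1/2)$ is rational, no iterate $f_0^k(1-\epsilon)$ equals $1/2$. For every integer $m\ge4$, one has $K(2^{-m})=m+1$. Consequently $K(\epsilon)\le\log(1/\epsilon)+5$.

*Proof.* The equation $f_0(p)=1/2$ reads $2p^3-2p^2+2p-1=0$, which has no rational root.

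On the odds $o=p/(1-p)$, the map $f_0$ acts as the increasing map
$$\psi(o)=\frac o2\Big(1+\frac1{1+2o+2o^2}\Big),\qquad \frac o2\le\psi(o)\le\frac o2+\frac18.$$
Start from $o_0=2^m-1$. Then $o_{m-1}\ge15/8$, so $o_m\ge\psi(15/8)>1$. Also $o_{m+1}\le2^{-m-1}o_0+1/4<1$. The last assertion follows because $K$ is nonincreasing in $\epsilon$. ∎

A path of about $K$ agents can produce the second kind of change. To reach $\epsilon=n^{-cn}$ we must save a factor $\log K$. We do so with agents that become extreme while they wait.

For $t\ge1$ put $b_t=f_0^t(1/2)$ and $J(t)=\min\{j:f_{2/3}^j(b_t)>1/2\}$. Lemma 2(c) gives $2+2t/3\le1/b_t\le2+t$. For $p\le1/2$ we have $\frac{13}{12}p\le f_{2/3}(p)\le2p$. Hence $J(t)=\Theta(\log t)$ as $t\to\infty$.

**Definition 11.** A *relay network* is an acyclic directed graph with two kinds of vertices, each carrying an integer *date*.

- A *relay* has at most one predecessor and at most two successors. Its date is 1 if it has no predecessor, and is otherwise the date of its predecessor plus one. It is *terminal* if it has no successor.
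- A *sleeper* has two predecessors, which are relays of a common date $t$, and one successor, which is a relay. Its date is $t+J(t)$.

**Lemma 12.** Given $L,\tau\ge1$, one can construct in time polynomial in $L+\tau$ a relay network with $L$ terminal relays, all of date $\tau$, and with $O(L+\tau/\log(\tau+1))$ vertices.

*Proof.* Exact iteration of (1) needs exponentially many digits. We therefore show first that, for large $t$, at least one of $J(t)$ and $J(t+1)$ can be determined in time polynomial in $t$.

Put $x_j=f_{2/3}^j(b_t)$ and $x_j'=f_{2/3}^j(b_{t+1})$. If $b_t\le1/19$, then
$$x_0-x_0'=b_t^2(1-b_t)\ge b_t^2/2,\qquad x_1'-x_0\ge\tfrac{13}{12}(b_t-b_t^2)-b_t\ge b_t^2/2.$$
By Lemma 2(b), we have $x_0'<x_0<x_1'<x_1<\cdots$. For indices $j=O(\log t)$, the gaps are at least $(2/3)^jb_t^2/2\ge t^{-O(1)}$.

Compute these terms by iteration from $1/2$, rounding to $2t$ binary digits at each step. The maps are 2-Lipschitz, so the errors are at most $2^{-t}t^{O(1)}$. For large $t$ this is less than a quarter of the smallest gap. The position relative to $1/2$ is therefore certified for all terms except at most one. This determines $J(t)$ or $J(t+1)$.

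Now let $L=1$. For $\tau$ below a suitable constant, use a path of relays. Otherwise begin with a path of $\lceil\sqrt\tau\rceil$ relays. When the last relay has date $t-1$, choose $t'\in\{t,t+1\}$ for which $J(t')$ has been determined. Append one relay if $t'=t+1$. Then append two parallel relays, a sleeper and a relay. These at most five vertices advance the date by $\Theta(\log\tau)$. Repeat until the date is within $O(\log\tau)$ of $\tau$, without passing it, and finish with a path. The size is $O(\tau/\log\tau)$.

For general $L$, work backwards from the terminal relays. Group the current relays in pairs, with possibly one singleton, and give each group a common predecessor. Repeat until the date is 1 or a single relay remains. This uses $O(L)$ relays. If a single relay remains, apply the case $L=1$ to it. ∎

### C. Embedding a computation in the network

A node $u$ of a Boolean network is *latched* if $z_u(t)$ is nondecreasing in $t$. A latched node is *raised* if it takes the value 1 at some time.

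**Proposition 13.** There are constants $C$ and $\Delta$, depending only on $D$, with the following property. Consider a Boolean network of degree $D$ with $\nu$ nodes and two distinct latched nodes $u_1,u_2$. Let $K\ge1$ and $n\ge C(\nu+K/\log(K+1))$ be integers.

In time polynomial in $n$, one can construct a connected undirected graph on $n$ agents with maximum degree at most $\Delta$, a set $S$ and an agent $\pi$. For every rational $\epsilon\in(0,1/2)$ with $K(\epsilon)=K$, they satisfy the following.

(a) If $u_1$ is raised, then $\mathrm{Diff}_\epsilon(S)=\mathcal V$ and every trajectory from $\mathcal B_\epsilon(S)$ tends to 0. Otherwise $\mathrm{Diff}_\epsilon(S)\ne\mathcal V$ and some such trajectory does not converge.

(b) If $u_1$ is not raised, then $\pi\in\mathrm{Pres}_\epsilon(S)$ if and only if $u_2$ is not raised.

(c) On a subset of $\mathcal B_\epsilon(S)$ of positive measure, action 1 is present at every time $t$ with $z_{u_1}(t)=0$. If neither node is raised, the action vector is eventually periodic on this subset, and its least period is at least that of $z$.

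*Proof.* Start from the working agents of Lemma 9, with $\lambda=3/4$.

*Step 1: the other agents.* We add agents of the following kinds. Each anchor serves exactly one agent.

- A *0-anchor* is adjacent to the agent it serves and to one end of a nonempty pendant path, its *tail*.
- A *1-anchor* is adjacent to the agent it serves and to two agents of the *backbone*. If there are $L$ such anchors, the backbone is a path $v_1,\dots,v_{2L}$, and the $l$-th anchor is adjacent to $v_{2l-1}$ and $v_{2l}$. Each backbone agent is served by two 0-anchors.
- The *trigger* is adjacent to $v_1$, to $[u_1,1]$, to one 0-anchor and to the *guard*. The other neighbors of the guard are two 0-anchors.
- The *probe* $\pi$ is adjacent to $[u_2,0]$ and to $\star$.
- A *faller* is adjacent to one working agent and to one 0-anchor.
- A *riser* is a terminal relay of date $K-1$ or $K$, and receives one working agent as its successor. The risers of each date come from one network of Lemma 12, whose arcs become edges. Each relay of date 1 receives a 1-anchor as its predecessor. Every relay then receives as many further 1-anchors as it already has neighbors.

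The 1-anchors, the backbone, the trigger, the guard and the fallers start with action 1. All other agents form $S$.

*Step 2: the neighbors of a working agent.* Call $2q_l-1$ the *sign* of agent $l$. Call anchors, fallers and risers *auxiliary*. For a working agent $i$, let $h_i$ be the sum of the initial signs of its nonauxiliary neighbors.

For $0\le k<K$ define
$$U_i(k)=\begin{cases}Y_i(0)\,\mathbf 1_{k=K-1}&\text{if }Y_i(0)>0,\\[2pt] Y_i(0)/(1+\lambda+\dots+\lambda^{K-1})&\text{if }Y_i(0)<0.\end{cases}$$
For $j\ge0$ define $U_i(K+j)=Y_i(j+1)-\lambda Y_i(j)$. Let $X_i(0)=0$ and $X_i(k+1)=\lambda X_i(k)+U_i(k)$. Then $X_i(K+j)=Y_i(j)$. Both $X_i$ and $U_i$ are bounded independently of $K$.

Choose integers $\sigma_0,\sigma_1,\sigma_2$ of the same parity as $h_i$ such that
$$h_i+\sigma_0=2\lfloor U_i(0)/2\rfloor,\qquad h_i+\sigma_1=2\lfloor U_i(K-1)/2\rfloor,\qquad|\sigma_2-\beta_i|\le1.\tag{6}$$
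We have $\sigma_0\le\sigma_1$, with equality if $K=1$. Attach to $i$:

- $(\sigma_1-\sigma_0)/2$ risers of date $K-1$;
- $(\sigma_2-\sigma_1)/2$ risers of date $K$ if $\sigma_2\ge\sigma_1$, and $(\sigma_1-\sigma_2)/2$ fallers otherwise;
- the fewest anchors that make the initial signs of its auxiliary neighbors sum to $\sigma_0$.

The degree of $i$ is now even and bounded. Add pairs of opposite anchors until every working agent has the same even degree $d$. We take $d$ so large that each working agent receives at least one pair, and that its auxiliary neighbors form a strict majority.

Let $H_i(k)$ be the sum of the signs of all neighbors of $i$, and let $y_i=8d(p_i-\frac12)$. Equation (1) becomes
$$y_i(k+1)=\tfrac34y_i(k)+H_i(k)-\Big(\frac{y_i(k)}{4d}\Big)^2\Big(H_i(k)-\frac{y_i(k)}4\Big).\tag{7}$$
The bounds on $X_i$ and $U_i$ do not depend on $d$. We may therefore fix the constant $d$ so that the last term has modulus at most 1 whenever $|y_i-X_i|\le R$ and $|H_i-U_i|\le2$. Since $\lambda R+3=R$, we obtain
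$$|y_i(k)-X_i(k)|\le R,\ \ |H_i(k)-U_i(k)|\le2\quad\Longrightarrow\quad|y_i(k+1)-X_i(k+1)|\le R.\tag{8}$$

The graph is connected through the backbone, and its degrees are at most $\Delta=\max(d,6)$. With tails of one agent, it has $O(\nu+K/\log(K+1))$ agents. Lengthen one tail to obtain exactly $n$.

*Step 3: the initial opinions.* Let $\mathcal U$ be the set of generic vectors with
$$\tfrac12-\delta<p_i(0)<\tfrac12\quad(i\in S),\qquad|p_i(0)-(1-\epsilon)|<\delta\quad(i\notin S).$$
By continuity and Lemma 10, we can choose $0<\delta<\epsilon$ so small that:

- $f_0^k(p)>1/2$ for $k<K$, and $f_0^K(p)<1/2$, whenever $|p-(1-\epsilon)|<\delta$;
- $f_{2/3}(\frac12-\delta)>\frac12$, and $f_{2/3}^{J(t)}(f_0^t(\frac12-\delta))>\frac12$ for $1\le t\le K$;
- $|y_i(0)|\le R$ for all working agents.

The set $\mathcal U\cap\mathcal B_\epsilon(S)$ has positive measure. Every vector of $\mathcal B_\epsilon(S)$ is dominated by some vector of $\mathcal U$. Fix $p(0)\in\mathcal U$, and let $k^*\le\infty$ be the first time at which the trigger has action 0.

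*Step 4: the trajectory up to $k^*$.* The 0-anchors and their tails form a cohesive set, so they always have action 0. Each 1-anchor and each backbone agent has at least half of its neighbors among the 1-anchors, the backbone and the trigger. The 1-anchors and the backbone thus have action 1 up to and including time $k^*$.

Every agent outside $S$ satisfies $p_i(k)\ge f_0^k(p_i(0))>1/2$ for $k<K$. At these times $v_1$ and the guard give the trigger $r\ge1/2$. Hence $k^*>K$.

We prove by induction on $k\le k^*$ that:

1. a relay or sleeper has action 1 if and only if $k$ is at least its date;
2. a faller has action 1 if and only if $k<K$;
3. the working agents and the probe have action 0 if $k<K$;
4. $|y_i(k)-X_i(k)|\le R$ for every working agent.

All four statements hold at time 0. Assume that they hold before the time considered.

A relay of date $\tau$ has $r=1/2$ before time $\tau-1$, because its predecessor and its successors then have action 0. Its opinion stays in $(\frac12-\delta,\frac12)$ up to time $\tau-1$. From that time on it has $r\ge2/3$. It therefore takes action 1 at time $\tau$ and keeps it.

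A sleeper whose predecessors have date $t$ has $r=0$ before time $t$. It then has $r=2/3$ until its own date, and $r\ge2/3$ afterwards. Its initial opinion lies in $(\frac12-\delta,\frac12)$, so it changes action exactly at time $t+J(t)$. This proves 1.

A faller has $r=0$ before time $K$, and $r\le1/2$ at all times. This proves 2.

By 1 and 2, the signs of the auxiliary neighbors of a working agent sum to $\sigma_0$ before time $K-1$, to $\sigma_1$ at time $K-1$, and to $\sigma_2$ afterwards. Thus (6) gives $H_i(k)=2\lfloor U_i(k)/2\rfloor$ for $k<K$. This number is nonpositive for $k<K-1$, so the working agents keep action 0 up to time $K-1$. The probe, whose neighbors are working agents, does the same. This proves 3, and shows that $|H_i(k)-U_i(k)|\le2$ for $k<K$.

For $k\ge K$, statement 4 and Lemma 9(a) show that each working agent $l$ has sign $\operatorname{sgn}Y_l(k-K)$. At most one nonauxiliary neighbor of $i$ lies outside $N_i'$. Hence (3) and (6) again give $|H_i(k)-U_i(k)|\le2$. In both cases (8) proves 4 at the next time.

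*Step 5: the trigger.* Let $t_1\le\infty$ be the first time with $z_{u_1}(t_1)=1$. For $K\le k<K+Pt_1$ and $k\le k^*$, both $v_1$ and $[u_1,1]$ have action 1, so the trigger has $r\ge1/2$. Hence $k^*\ge K+Pt_1$.

Suppose that $u_1$ is raised. The guard always has $r\le1/3$, so it eventually takes action 0 and keeps it. If $k^*$ were infinite, the trigger would have $r\le1/2$ at all large times and $r=1/4$ infinitely often. This contradicts Lemma 6(a), so $k^*<\infty$.

At time $k^*-1$ the trigger has $r<1/2$ while $v_1$ has action 1. The guard therefore already has action 0. Let $A$ consist of the trigger, the guard, the fallers, the 0-anchors and their tails. This set is cohesive, and its opinions are below $1/2$ at time $k^*$.

The closure of $A$ contains, in this order:

- the backbone, starting from $v_1$;
- the 1-anchors;
- the relays and sleepers, by increasing date;
- the working agents, whose auxiliary neighbors form a strict majority;
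- the probe.

Thus $\mathrm{cl}(A)=\mathcal V$. By Lemmas 5(b) and 6(a), all actions are eventually 0. Lemma 3 extends this from $\mathcal U$ to all of $\mathcal B_\epsilon(S)$. The opinions then follow $f_0$ and tend to 0.

Suppose that $u_1$ is not raised. Then $k^*=\infty$, so the trigger is not in $\mathrm{Diff}_\epsilon(S)$. Moreover, $y_\star\ge1$ and $y_\star\le-1$ both occur infinitely often. This proves (a).

In this case the probe has $r=0$ before time $K$. Afterwards it has $r=1/2$, except that $r=1$ at the times $K+Pt$ with $z_{u_2}(t)=1$. If $u_2$ is not raised, the probe keeps action 0 from every vector of $\mathcal U$, and by Lemma 3 from every vector of $\mathcal B_\epsilon(S)$. If $u_2$ is raised, the mirror of Lemma 6(a) shows that the probe takes action 1 from every vector of $\mathcal U$. This proves (b).

For (c), use the set $\mathcal U\cap\mathcal B_\epsilon(S)$. The first assertion follows from $k^*\ge K+Pt_1$. If neither node is raised, the actions of the working agents are eventually periodic by Lemma 9(a), and all other actions are eventually constant. If $\Pi$ is an eventual period of the actions, so is $P\Pi$. By Lemma 9(b), $\Pi$ is then an eventual period of $z$. ∎

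### D. Complexity, transients and periods

**Theorem 14.** There are absolute constants $\Delta$ and $c>0$ such that the following hold for model (1) on connected undirected graphs of maximum degree at most $\Delta$.

(a) Let $\epsilon$ be either a fixed rational in $(0,1/2)$, or $2^{-m(n)}$, where the integer $m(n)$ is computable in time polynomial in $n$ and $4\le m(n)\le cn\log n$ for large $n$. Given $\mathcal G$ and $S$, it is PSPACE-hard to decide each of the following:

- whether a given agent belongs to $\mathrm{Pres}_\epsilon(S)$;
- whether $\mathrm{Diff}_\epsilon(S)=\mathcal V$;
- whether every trajectory from $\mathcal B_\epsilon(S)$ converges.

(b) For all large $n$ and every rational $\epsilon\in[n^{-cn},1/2)$, there is an instance on $n$ agents with $\mathrm{Diff}_\epsilon(S)=\mathcal V$ in which action 1 survives up to time $2^{cn}$ on a subset of $\mathcal B_\epsilon(S)$ of positive measure.

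(c) For the same $n$ and $\epsilon$, there is an instance in which the action vector is eventually periodic, with least period at least $2^{cn}$, on a subset of $\mathcal B_\epsilon(S)$ of positive measure.

*Proof.* By padding, some PSPACE-complete language is decided by a fixed deterministic one-tape machine that stays within its input cells. We may assume that it halts on the first cell and then remains in its final state.

Encode each cell by a fixed number of bits, giving its symbol and, if the head is present, the state. Reserve one of these bits for the accepting state. The next content of a cell depends only on that cell and its two neighbors. An input thus yields a Boolean network of linear size and constant degree, with a latched node that is raised exactly when the input is accepted.

Let $D\ge3$ bound this degree. Take $C$ and $\Delta$ from Proposition 13, and put $c=1/(6C)$. If $K\le cn\log n+5$ and $n$ is large, then
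$$\frac K{\log(K+1)}\le\max\Big(\sqrt n,\frac{2K}{\log n}\Big)\le3cn.$$
By Lemma 10, Proposition 13 therefore applies for large $n$ to every rational $\epsilon\in[n^{-cn},1/2)$ and every $\nu\le n/(2C)$.

(a) Add a constant zero node to the network, and choose $n=O(\nu)$ large enough. The integer $K(\epsilon)$ is a constant or equals $m(n)+1$, so the construction takes polynomial time. For the last two problems, take the accepting node as $u_1$ and the zero node as $u_2$, and use Proposition 13(a). For the first problem, exchange the two nodes and use Proposition 13(b), together with the closure of PSPACE under complement.

(b), (c) Let $\ell=\lfloor n/(5C)\rfloor$, so that $\ell\ge cn$ for large $n$. Consider the counter
$$e_0(t+1)=e_0(t),\qquad x_j(t+1)=x_j(t)\oplus e_j(t),\qquad e_{j+1}(t+1)=x_j(t)\wedge e_j(t)\quad(0\le j<\ell).$$
Initially $e_0=1$ and all other nodes are 0. The node $e_{j+1}$ equals 1 exactly one step after every second time at which $e_j=1$. By induction, $e_j=1$ exactly at the times $h2^j+j-1$ with $h\ge1$.

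Add two nodes $u_1,u_2$, initially 0. For (b), put $z_{u_1}(t+1)=z_{u_1}(t)\vee e_\ell(t)$ and keep $u_2$ constant. For (c), keep both constant. These networks have degree 3 and $2\ell+3\le n/(2C)$ nodes. In the first, $u_1$ takes the value 1 for the first time at time $2^\ell+\ell$. In the second, the least eventual period is at least $2^\ell$. Proposition 13(a) and (c) give the conclusions. ∎

*Remark 1.* In the instances of (b) one has $\mathrm{cl}(\mathrm{co}(S))\ne\mathcal V$ for large $n$. Otherwise Theorem 8(a) would give a polynomial diffusion time. Thus, with no complexity assumption, (2) fails on some graph for every rational $\epsilon\in[n^{-cn},1/2)$.

*Remark 2.* The problems stay PSPACE-hard for a single known initial vector that takes two fixed rational values. Indeed, for fixed $\epsilon$ the number $\delta$ of Step 3 is a constant. In each of the two intervals of that step, choose a fraction whose denominator is a prime larger than $\Delta$. Each relevant $f_r$ is a monic cubic whose coefficients have denominators at most $\Delta$, so it triples the exponent of this prime in the denominator. The resulting vector is therefore generic, and belongs to $\mathcal U$.

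### E. Constant gains

Up to rescaling, the binary model of [5] with equal weights, a central threshold and a common inertia $\lambda$ is
$$p_i(k+1)=\lambda p_i(k)+(1-\lambda)r_i(k).\tag{9}$$

**Proposition 15.** Fix a rational $\lambda\in(0,1)$. For model (9) with $\epsilon=0$, the three conclusions of Theorem 14 hold, with $\Delta$ and $c$ depending on $\lambda$.

*Proof.* Put $f_r(p)=\lambda p+(1-\lambda)r$. This map is strictly increasing in $p$ and in $r$, and satisfies Lemma 2(a). Hence Lemmas 3 and 5 hold. Lemma 6(a) holds too, each drop in its proof being at least $(1-\lambda)/(2n)$. Lemma 9 was proved for every rational $\lambda$.

Let $K=\min\{k:\lambda^k\le1/2\}$. As $K$ is a constant, each riser can have its own path of relays, and no sleepers are needed. In Step 2 of Proposition 13, put $y_i=2d(p_i-\frac12)/(1-\lambda)$. Then (7) becomes $y_i(k+1)=\lambda y_i(k)+H_i(k)$, and (8) follows.

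In Step 3, take the opinions outside $S$ in $(1-\delta,1)$. For small $\delta$, every such opinion $p$ satisfies $\lambda^kp>1/2$ for $k<K$, and $\lambda^Kp<1/2$. Every vector of $\mathcal B_0(S)$ is again dominated by a vector of $\mathcal U$. Steps 4 and 5 and the Boolean networks used for Theorem 14 are unchanged. ∎

## V. Some particular network topologies

### A. Directed path

The time bound of Theorem 8(a) has the best possible order.

**Proposition 16.** Let $N_1=\{2\}$, let $N_i=\{i-1\}$ for $i\ge2$, and let $S=\{1,2\}$. Then $\mathrm{cl}(\mathrm{co}(S))=\mathcal V$. If $0<\epsilon<1/2$ and $p_i(0)=1-\epsilon$ for $i\ge3$, then agent $n$ first takes action 0 at a time $\Omega(n\log(n/\epsilon))$ as $n\to\infty$, uniformly in $\epsilon$.

*Proof.* The set $S$ is cohesive, and the other agents join its closure in order. Let $T_i$ be the first time at which agent $i$ has action 0. For $i\ge3$, agent $i$ has $r_i=1$ before time $T_{i-1}$, and $T_{i-1}\ge i-3$. Lemma 2(c) gives
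$$\frac1{1-p_i(T_{i-1})}\ge\frac1\epsilon+\frac{2(i-3)}3.$$
Since $1-p_i$ at most doubles at each step, $T_i-T_{i-1}\ge\log\big(\frac1{2\epsilon}+\frac{i-3}3\big)$. For $i\ge n/2+3$, this is at least $\frac12\log\frac n{3\epsilon}$. Summing over $i$ proves the claim. ∎

### B. Complete graph and ring graph

Let $\epsilon\le n^{-61n}$. On the complete graph, a nonempty set is cohesive exactly when it has more than $n/2$ members. By Theorem 8, $\mathrm{Diff}_\epsilon(S)$ equals $\mathcal V$ if $|S|>n/2$, and is empty otherwise.

On a ring, $\mathrm{Pres}_\epsilon(S)$ consists of the agents of $S$ that have a neighbor in $S$. The set $\mathrm{Diff}_\epsilon(S)$ is obtained by adding the agents whose two neighbors both lie in $\mathrm{Pres}_\epsilon(S)$.

## VI. Conclusions

If the hidden opinions may come within $n^{-61n}$ of the extremes, the core and its closure give exactly the agents that are certain to keep or to adopt an action. If they are known to stay at a distance of about $n^{-cn}$, or at a fixed rational distance, the same questions are PSPACE-hard on undirected graphs of bounded degree. The transition thus takes place at $\log(1/\epsilon)=\Theta(n\log n)$.

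The constant $\Delta$ in our construction is large, and the smallest degree that allows hardness is not determined. We have also not shown that the hard problems belong to PSPACE.

## References

[1] A. C. R. Martins, "Continuous opinions and discrete actions in opinion dynamics problems," *Int. J. Modern Physics C*, vol. 19, no. 4, 2008.

[2] F. Ceragioli and P. Frasca, "Consensus and disagreement: the role of quantized behaviors in opinion dynamics," *SIAM J. Control Optim.*, vol. 56, no. 2, pp. 1058–1080, 2018.

[3] N. R. Chowdhury, I.-C. Morărescu, S. Martin and S. Srikant, "Continuous opinions and discrete actions in social networks: a multi-agent system approach," *Proc. IEEE CDC*, pp. 1739–1744, 2016. Statements are numbered as in arXiv:1602.02098.

[4] A. Couthures, T. Mongaillard, V. S. Varma, S. Lasaulce and I.-C. Morărescu, "Analysis of a continuous opinion and discrete action dynamics model coupled with an external dynamics," arXiv:2403.09473, 2024.

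[5] H. Munif, A. Couthures, V. S. Varma, S. Lasaulce and I.-C. Morărescu, "Robust action clusters and cascades in opinion dynamics with heterogeneous action thresholds," arXiv:2611.21446, 2026.

[6] S. Morris, "Contagion," *Review of Economic Studies*, vol. 67, no. 1, pp. 57–78, 2000.

[7] R. Bredereck and E. Elkind, "Manipulating opinion diffusion in social networks," *Proc. IJCAI*, pp. 894–900, 2017.

[8] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Mathematics*, vol. 30, pp. 187–189, 1980.

[9] E. Goles-Chacc, F. Fogelman-Soulié and D. Pellegrin, "Decreasing energy functions as a tool for studying threshold networks," *Discrete Applied Mathematics*, vol. 12, pp. 261–277, 1985.

[10] D. Chistikov, G. Lisowski, M. Paterson and P. Turrini, "Convergence of opinion diffusion is PSPACE-complete," *Proc. AAAI*, 2020; arXiv:1912.09864.

[11] E. Goles, P. Montealegre, V. Salo and I. Törmä, "PSPACE-completeness of majority automata networks," *Theoretical Computer Science*, vol. 609, pp. 118–128, 2016.

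[12] E. Goles, P. Montealegre and M. Ríos-Wilson, "On the effects of firing memory in the dynamics of conjunctive networks," arXiv:1901.09789, 2019.

[13] J. Nagumo and S. Sato, "On a response characteristic of a mathematical neuron model," *Kybernetik*, vol. 10, pp. 155–164, 1972.
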